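# A short proof of the geometric convergence of value-iteration in multichain Markov decision problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Schweitzer and Federgruen showed that undiscounted value-iteration, with finitely many states and alternatives, converges geometrically if it converges at all. We derive their theorem from one elementary inequality, with no assumption on chains or periods. The proof includes the uniform bound on the number of steps needed for contraction, and its constants are explicit. Consider a convergent orbit in a problem with $N$ states, from the time when only gain-conserving alternatives are used. The span of its error contracts every $M=2^N-1$ steps. The factor is ultimately at most $1-p^M$, where $p$ is the least positive transition probability.

KEY WORDS & PHRASES: *Markov decision problems; value-iteration; geometric convergence; contraction factor; predecessor sets.*

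## 1. INTRODUCTION AND SUMMARY

Value-iteration for an undiscounted Markov Decision Problem (MDP) on $\Omega=\{1,\dots,N\}$ generates the vectors $x,Qx,Q^2x,\dots$, where

$$
Qx_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_{j=1}^N P_{ij}^kx_j\Big\},\qquad i\in\Omega,\ x\in\mathbb R^N. \tag{1.1}
$$

Each state $i$ has a finite non-empty set $K(i)$ of alternatives. Alternative $k$ earns $q_i^k$ and moves the system to $j$ with probability $P_{ij}^k$. We write $g^*$ for the maximal gain rate vector.

WHITE [7] obtained geometric convergence under a recurrence condition. SCHWEITZER and FEDERGRUEN [6] proved that the mere existence of $\lim_n(Q^nx-ng^*)$ suffices. Their main theorem (th. 4.2 of [6], which implies their th. 4.1) is more precise. After finitely many steps $Q$ acts as a restricted operator $T$, and there is *one* integer $M$ with the following property. Along *every* convergent orbit of $T$, and *from its first step on*, the span of the error shrinks in $M$ steps by a factor $h_M(x)<1$.

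The proof in [6] has two stages. A combinatorial study of the states with maximal error shows that the span strictly decreases. A compactness argument for a homogeneous limiting operator then turns this decrease into a rate.

ZIJM [8] (see also [9], appendix 4.A) gave a simpler proof of geometric convergence, with an upper bound for the rate. We know that work only through the abstract of [8]. It may overlap with the asymptotic part of our argument, and we claim no priority for the rate bound.

LINS ([5], th. 4.2) proved geometric convergence for the convergent orbits of any piecewise affine nonexpansive map in finite dimension. His short argument uses local homogeneity, closedness of the set of points attracted to the limit, and compactness. It gives contraction only once the orbit is near its limit, so it can replace the second stage of [6] but not the first.

Here the two stages are replaced by one. We follow the states where the initial error is *positive*, and those where it is *negative*, in place of those where it is maximal. The combinatorial argument then becomes shorter, and it also measures the decrease. Compactness, the limiting operator and the classification of starting vectors are no longer needed.

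Several ingredients are borrowed. The error recursion, the gap $\delta$ and the counting of subsets of $\Omega$ come from [6], and the reduction of $Q$ to $T$ goes back to BROWN [1]. Iterated predecessor sets, and the loss of probability $p^n$ outside them, are familiar from synchronizing MDP's: see DOYEN, MASSART and SHIRMOHAMMADI ([2], lemma 7) and DOYEN and VAN DEN BOGAARD ([3], lemma 3). We prove these facts where we use them.

Section 2 sets up the error recursion. Section 3 proves the basic inequality, and section 4 reads off the theorem.

## 2. NOTATION AND PRELIMINARIES

For $y\in\mathbb R^N$ write $P_i^ky=\sum_jP_{ij}^ky_j$. Let $y_{\max}$ and $y_{\min}$ be the largest and smallest components of $y$, and let $\|y\|_d=y_{\max}-y_{\min}$ be its span. Put

$$
M=2^N-1,\qquad p=\min\{P_{ij}^k\mid P_{ij}^k>0\}.
$$

Fix $g\in\mathbb R^N$. Let $a_i^k=P_i^kg-g_i$, and let $L(i)=\{k\in K(i)\mid a_i^k=0\}$ be the set of gain-conserving alternatives. When every $L(i)$ is non-empty, define

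$$
Tx_i=\max_{k\in L(i)}\{q_i^k+P_i^kx\},\qquad \tilde W=\{x\mid \lim_{n\to\infty}(T^nx-ng)\text{ exists}\}.
$$

The setting of [6] is $g=g^*$, for which the sets $L(i)$ are non-empty (HOWARD [4]). No other property of $g^*$ plays a role.

Given a vector $v$, put $b_i^k=q_i^k-g_i+P_i^kv-v_i$. For all $y$ and $n$,

$$
q_i^k+P_i^k(ng+v+y)-(n+1)g_i-v_i=na_i^k+b_i^k+P_i^ky. \tag{2.1}
$$

**LEMMA 2.1.** *Suppose $Q^nx-ng$ converges. Then every $L(i)$ is non-empty, and there is an $n_0$ with $Q^{n_0+m}x=T^m(Q^{n_0}x)$ for all $m\ge0$. In particular $Q^{n_0}x\in\tilde W$.*

**PROOF.** Let $v$ be the limit and $u(n)=Q^nx-ng-v$. By (2.1),

$$
u(n+1)_i=\max_{k\in K(i)}\{na_i^k+b_i^k+P_i^ku(n)\}.
$$

Since $u(n)$ is bounded, no $a_i^k$ is positive, and an alternative with $a_i^k<0$ attains the maximum for only finitely many $n$. So for large $n$ every maximum is attained in $L(i)$. □

For $x\in\tilde W$ we take $v=\lim_n(T^nx-ng)$ and define the error

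$$
e(n)=T^nx-ng-v.
$$

**LEMMA 2.2.** *Let $x\in\tilde W$. For all $i\in\Omega$ and $n\ge0$:*

(a) *$\max_{k\in L(i)}b_i^k=0$, and*

$$
e(n+1)_i=\max_{k\in L(i)}\{b_i^k+P_i^ke(n)\}. \tag{2.2}
$$

(b) *$e(n)_{\min}\le e(n+1)_{\min}\le0\le e(n+1)_{\max}\le e(n)_{\max}$.*

**PROOF.** (a) The recursion follows from (2.1). Letting $n\to\infty$ in it gives the first assertion.

(b) By (a), each $e(n+1)_i$ lies between $e(n)_{\min}$ and $e(n)_{\max}$. These two sequences are therefore monotone, and both tend to $0$. □

Call $k\in L(i)$ *tight* if $b_i^k=0$, and *slack* otherwise. By (a), every state has a tight alternative. Let $\delta>0$ be the least value of $-b_i^k$ over the slack alternatives of all states, with $\delta=\infty$ if there are none. It depends on $x$ only through $v$.

## 3. THE EVOLUTION OF THE ERROR

An alternative $k$ of state $i$ *leads into* $S\subseteq\Omega$ if $\sum_{j\in S}P_{ij}^k=1$. If it does not, it gives probability at least $p$ to some state outside $S$.

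We use the following counting principle for subsets of $\Omega$.

(3.1) *Let $S_{n+1}=\Phi(S_n)$ for $n\ge0$, where $\Phi(\emptyset)=\emptyset$. If some $S_n$ is empty, then $S_M$ is empty.*

Indeed, otherwise $S_0,\dots,S_M$ are $2^N$ non-empty sets. Two of them coincide, and the sequence cycles through non-empty sets forever.

**THEOREM 3.1.** *For all $x\in\tilde W$ and $n\ge0$,*

$$
\|e(n+M)\|_d\le\|e(n)\|_d-p^M\min\{\delta,\|e(n)\|_d\}. \tag{3.2}
$$

**PROOF.** Every tail of the error sequence satisfies (2.2) and tends to $0$, so it suffices to compare $e(M)$ with $e(0)$. Put $\alpha=e(0)_{\max}$ and $\beta=-e(0)_{\min}$. By lemma 2.2(b), $\alpha,\beta\ge0$ and

$$
-\beta\le e(n)_i\le\alpha\qquad\text{for all } n,i.
$$

In particular, *the term of a slack alternative in (2.2) never exceeds $\alpha-\delta$.* Choose $\eta>0$ such that $|e(0)_i|\ge\eta$ whenever $e(0)_i\ne0$.

**I) The maximum.** Let $\varepsilon=\min\{\alpha,\delta\}$ and

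$$
A_0=\{i\mid e(0)_i>0\},\qquad A_{n+1}=\{i\mid \text{some tight alternative of } i \text{ leads into } A_n\}.
$$

We claim that

$$
e(n)_i\ge\eta\quad(i\in A_n),\qquad\quad e(n)_i\le\alpha-p^n\varepsilon\quad(i\notin A_n). \tag{3.3}
$$

This holds for $n=0$. Assume it for $n$, and consider (2.2).

- If $i\in A_{n+1}$, some tight alternative leads into $A_n$, and its term is at least $\eta$.
- If $i\notin A_{n+1}$, each tight alternative gives probability at least $p$ to a state outside $A_n$, so its term is at most $\alpha-p\cdot p^n\varepsilon$. Each slack term is at most $\alpha-\delta\le\alpha-p^{n+1}\varepsilon$.

This proves (3.3). Since $e(n)\to0$, its first half shows that $A_n$ is eventually empty. Hence $A_M=\emptyset$ by (3.1), and the second half gives

$$
e(M)_{\max}\le\alpha-p^M\min\{\alpha,\delta\}. \tag{3.4}
$$

If $\alpha\ge\delta$, then (3.4) and $e(M)_{\min}\ge-\beta$ already prove (3.2).

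**II) The minimum.** Now let $\alpha<\delta$, and decrease $\eta$ if necessary so that $\eta\le\delta-\alpha$. Let

$$
B_0=\{i\mid e(0)_i<0\},\qquad B_{n+1}=\{i\mid \text{every tight alternative of } i \text{ leads into } B_n\}.
$$

We claim that

$$
e(n)_i\le-\eta\quad(i\in B_n),\qquad\quad e(n)_i\ge-\beta+p^n\beta\quad(i\notin B_n). \tag{3.5}
$$

Again this holds for $n=0$. Assume it for $n$.

- If $i\in B_{n+1}$, each tight term is at most $-\eta$, and each slack term is at most $\alpha-\delta\le-\eta$.
- If $i\notin B_{n+1}$, some tight alternative gives probability at least $p$ to a state outside $B_n$, so its term is at least $-\beta+p\cdot p^n\beta$.

This proves (3.5), and as before $B_n$ is eventually empty. Every state has a tight alternative, so $B_n=\emptyset$ implies $B_{n+1}=\emptyset$, and (3.1) applies. Hence $B_M=\emptyset$ and

$$
e(M)_{\min}\ge-\beta+p^M\beta. \tag{3.6}
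$$

Subtracting (3.6) from (3.4) gives $\|e(M)\|_d\le(1-p^M)(\alpha+\beta)$, which implies (3.2). □

## 4. GEOMETRIC CONVERGENCE

For $x\in\tilde W$, the worst $m$-step contraction factor along the orbit is

$$
h_m(x)=\sup_{n\ge0}\frac{\|e(n+m)\|_d}{\|e(n)\|_d},
$$

where $0/0$ is read as $0$. This is the quantity (4.5) of [6]. Parts (a) and (b) below are th. 4.2 of [6], with explicit constants. Part (c) makes explicit the uniform ultimate rate obtained in section 6 of [6]. We read $\delta/0$ as $\infty$.

**THEOREM 4.1.** *Let $M=2^N-1$. For every $x\in\tilde W$:*

(a) *For all $m\ge M$,*

$$
h_m(x)\le1-p^M\min\Big\{1,\frac{\delta}{\|e(0)\|_d}\Big\}<1.
$$

(b) *For all $n\ge0$ and $0\le r<M$,*

$$
\|e(nM+r)\|_\infty\le\|e(nM+r)\|_d\le h_M(x)^n\,\|e(0)\|_d.
$$

(c) *$\limsup_{n\to\infty}\|e(n)\|_d^{1/n}\le(1-p^M)^{1/M}$, and the same holds for $\|\cdot\|_\infty$.*

**PROOF.** By lemma 2.2(b), $\|e(n)\|_d$ is non-increasing and $\|e(n)\|_\infty\le\|e(n)\|_d$.

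(a) If $\|e(n)\|_d>0$, divide (3.2) by it. Then use $\|e(n+m)\|_d\le\|e(n+M)\|_d$ and $\|e(n)\|_d\le\|e(0)\|_d$.

(b) Apply the definition of $h_M(x)$ at the times $0,M,\dots,(n-1)M$.

(c) For large $n$ we have $\|e(n)\|_d\le\delta$, so that (3.2) reads $\|e(n+M)\|_d\le(1-p^M)\|e(n)\|_d$. □

We now return to $Q$. The case $J=1$ of the next statement is the geometric convergence of value-iteration itself. The general case is corollary 4.3 of [6].

**COROLLARY 4.2.** *Let $x\in\mathbb R^N$, $J\ge1$ and $0\le r<J$. If $Q^{nJ+r}x-(nJ+r)g^*$ tends to a limit $w$ as $n\to\infty$, then*

$$
\limsup_{n\to\infty}\|Q^{nJ+r}x-(nJ+r)g^*-w\|_\infty^{1/n}\le(1-p^{JM})^{1/M}<1.
$$

**PROOF.** For $J=1$, lemma 2.1 shows that the errors from time $n_0$ on are those of the $T$-orbit of $Q^{n_0}x$. Apply th. 4.1(c).

For general $J$, the operator $Q^J$ again has the form (1.1) on $\Omega$. Its alternatives are the $J$-tuples of pure policies, and its positive transition probabilities are at least $p^J$. Apply the same argument to this MDP, with $g=Jg^*$ and starting vector $Q^rx$. □

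Inequality (3.2) guarantees a linear decrease while the span exceeds $\delta$, and a geometric one afterwards. The following variant of example 3 of [6] shows that both kinds of behaviour occur.

**EXAMPLE.** Let $0<p\le\frac12$ and $0<\delta<\infty$.

| $i$ | $k$ | $q_i^k$ | $P_{i1}^k$ | $P_{i2}^k$ |
|---|---|---|---|---|
| 1 | 1 | $0$ | $1$ | $0$ |
| 2 | 1 | $0$ | $p$ | $1-p$ |
| 2 | 2 | $-\delta$ | $0$ | $1$ |

Here $g^*=0$ and $Q=T$. For $x=(0,Y)$ with $Y>0$ we have $v=0$ and

$$
\|e(n+1)\|_d=\|e(n)\|_d-\min\{\delta,\ p\,\|e(n)\|_d\}.
$$

For every fixed $m$, $h_m(x)\to1$ as $Y\to\infty$, so the bound in th. 4.1(a) must depend on $x$. The ultimate rate is $1-p$, so the bound in th. 4.1(c) cannot depend on $N$ alone.

**REMARK.** We do not claim that the constants are sharp. Under an additional condition on chains and periods, th. 5.2 of [6] gives contraction within $N^2-2N+2$ steps. That separate result is neither used nor reproved here.

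## REFERENCES

[1] BROWN, B., *On the iterative method of dynamic programming on a finite space discrete time Markov process*, Ann. Math. Statist. 36 (1965), 1279–1285.

[2] DOYEN, L., T. MASSART & M. SHIRMOHAMMADI, *The complexity of synchronizing Markov decision processes*, arXiv:1604.01942 (2016).

[3] DOYEN, L. & M. VAN DEN BOGAARD, *Bounds for synchronizing Markov decision processes*, arXiv:2204.12814 (2022).

[4] HOWARD, R., *Dynamic Programming and Markov Processes*, John Wiley, New York (1960).

[5] LINS, B., *Convergence of iterates in nonlinear Perron-Frobenius theory*, arXiv:2207.14098 (2022).

[6] SCHWEITZER, P.J. & A. FEDERGRUEN, *Geometric convergence of value-iteration in multichain Markov renewal programming*, Report BW 80/77, Mathematisch Centrum, Amsterdam (1977).

[7] WHITE, D., *Dynamic programming, Markov chains, and the method of successive approximations*, J. Math. Anal. Appl. 6 (1963), 373–376.

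[8] ZIJM, W.H.M., *Geometric convergence in average reward Markov decision processes*, Memorandum COSOR 80-08, Technische Hogeschool Eindhoven (1980).

[9] ZIJM, W.H.M., *Nonnegative Matrices in Dynamic Programming*, Mathematisch Centrum, Amsterdam (1983).
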